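# Explicit Sensing of Low-Rank plus Sparse Matrices and the Computational Price of Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct an explicit, deterministic set of $O(rd+rs\log d)$ linear measurements from which every $d\times d$ matrix of the form rank-$r$ plus $s$-sparse is recovered exactly in polynomial time. No assumption on incoherence, conditioning or support is needed, and the construction works over the reals and over every sufficiently large field. It applies to a generic model that is closed under superposition, and for that model its size is optimal up to a constant factor. When the sparse part has at most $k$ nonzero entries per row and column, combining it with a randomized scheme gives
$$\widetilde O\big(rd+s+\min\{rs,\ r^2k^2,\ d^2\}\big)$$
measurements. Over finite fields, and assuming that low-noise learning parity with noise is hard, we prove that this is the true cost of polynomial-time recovery up to an arbitrarily small power of $d$, even though $O(rd+s\log d)$ measurements determine the matrix.

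## 1 Introduction

In robust matrix sensing (Waters et al., 2011; Wright et al., 2013) one observes
$$\mathbf y=\mathcal A(\mathbf M),\qquad \mathbf M=\mathbf X^*+\mathbf S^*,\qquad \operatorname{rank}(\mathbf X^*)\le r,\quad \|\mathbf S^*\|_0\le s, \tag{1.1}$$
where $\mathcal A$ is a linear map from $d\times d$ matrices to vectors of length $n$. Zhang, Wang and Gu (2017) showed that nonconvex gradient descent solves (1.1) from $O((rd+s)\log d)$ Gaussian measurements. They assume that $\mathbf X^*$ is $\alpha$-incoherent with condition number $\kappa$. They also impose two limits on $\mathbf S^*$: a fraction $\beta=O(1/(\alpha r\kappa))$ of nonzero entries per row and column, and a total $s=O(d^2/(\alpha r\kappa)^2)$.

In their theorem the cost of a superposition is the sum of the costs of its parts. Yet each part alone needs neither randomness nor assumptions. Prony's method recovers every $s$-sparse matrix from $2s$ explicit measurements. Rank-metric codes recover every rank-$r$ matrix from $4rd$ explicit measurements (Roth, 1991; Forbes and Shpilka, 2012). Incoherence is needed to split $\mathbf M$ into its two parts, but it is not needed to determine $\mathbf M$. This raises two questions. Can every such sum be recovered efficiently from few explicit measurements? Do the costs still add when incoherence is dropped?

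Our contributions are the following.

- We give an explicit operator with $n=O(rd+rs\log d)$ and a deterministic polynomial-time decoder for all instances of (1.1). For bounded rank this is optimal up to the logarithm. The best bound we can derive from earlier explicit constructions is $O(rd+d\sqrt{rs})$. For $r=1$ and $s=d$, the improvement is from $d^{3/2}$ to $d\log d$.
- The same operator recovers a larger generic model, which includes piecewise low-rank matrices with an unknown partition. For this model no linear operator, explicit or not, saves more than a constant factor.
- For sparse parts obeying both kinds of limit, we determine the cost of efficient recovery without incoherence over finite fields, under the learning parity with noise (LPN) assumption. For evenly spread corruption and $r\le d^{1/3}$, the costs add up to $\beta\approx1/r^2$. They cease to add beyond that point, and polynomial compression ends at $\beta\approx1/r$. The upper bounds hold over the reals as well.

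All results concern designed, noiseless measurements and exact arithmetic. They do not replace the guarantees of Zhang et al. (2017) for noisy data.

**Notation.** Matrices have entries in a field $\mathbb F$, and running time counts field operations and zero tests. We write $[d]=\{1,\dots,d\}$, and $\mathbf M_{i,*}$, $\mathbf M_{*,j}$, $\mathbf M_{I,J}$ for rows, columns and submatrices. The number of nonzero entries is $\|\cdot\|_0$. The degree of a nonzero rational function is the degree of its numerator minus that of its denominator. Logarithms have base two, and $\widetilde O$ hides powers of $\log d$. After padding with zeros, $d$ is a power of two.

## 2 Related Work

Robust PCA separates a fully observed matrix into an incoherent low-rank part and a sparse part (Candès et al., 2011; Chandrasekaran et al., 2011; Netrapalli et al., 2014). Wright et al. (2013), Zhang et al. (2017) and Tanner and Vary (2020) treat the compressive problem. All three use random operators and incoherence.

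Rank-metric codes (Gabidulin, 1985; Roth, 1991; Forbes and Shpilka, 2012) can handle (1.1) by treating $\mathbf M$ as a matrix of rank $r+s$, at cost $O((r+s)d)$. Sum-rank codes (Martínez-Peñas, 2018) do better. The ranks of the $b\times b$ tiles of $\mathbf M$ sum to at most $rd^2/b^2+s$, and each unit of rank costs $O(b)$ measurements. The best choice of $b$ gives $O(rd+d\sqrt{rs})$. Forbes and Shpilka observed that explicit measurements for low-rank plus sparse matrices produce rigid matrices in the sense of Valiant (1977); see also Kumar and Volk (2019). We know of no earlier explicit construction whose size is nearly linear in $d+s$, even for $r=1$.

We use several known ideas. Counting the zeros of a folded Wronskian is the method of Guruswami and Kopparty (2016), and it is closely related to the rank condensers of Forbes and Shpilka (2012). Decoding by interpolating a linear difference equation comes from linear-algebraic list decoding (Guruswami and Wang, 2013). Our recursion over scales resembles the file synchronization protocol of Irmak et al. (2005). The randomized scheme uses cross approximation (Bebendorf, 2000) and hashing with a majority vote (Charikar et al., 2002). The observation that LPN makes low-rank plus sparse matrices pseudorandom goes back to Alekhnovich (2003). Our computational lower bound is a short application of it, and the new content is the algorithms that match it.

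## 3 The Proposed Algorithm

For a power of two $b\le d$, cut a $d\times d$ matrix into aligned $b\times b$ *tiles*. A row or column of a tile is a *segment*. For a square matrix $\mathbf N$, let $e_{\rm row}$ be the least number of rows whose deletion leaves rank at most $r$, and define $e_{\rm col}$ likewise for columns. Put $\delta_r(\mathbf N)=e_{\rm row}+e_{\rm col}$. Let $\delta_{r,b}(\mathbf M)$ be the sum of $\delta_r$ over the $b\times b$ tiles of $\mathbf M$.

We write $\pi=\delta_0$ and $\pi_b=\delta_{0,b}$, so that $\pi_b$ counts nonzero segments. The definitions give
$$\delta_{r+r',b}(\mathbf M+\mathbf M')\le\delta_{r,b}(\mathbf M)+\delta_{r',b}(\mathbf M'),\qquad \pi_{b/2}(\mathbf M)\le2\pi_b(\mathbf M),\qquad \pi_b(\mathbf M)\le2\|\mathbf M\|_0. \tag{3.1}$$

The decoder keeps an estimate with $O(d+s)$ wrong segments while it repeatedly halves $b$. Once the segments are short, the remaining error is sparse.

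**The sensing operator.** Put $\rho=5r$ and $t=340\rho$. If $t>d$, we measure all $d^2=O(rd)$ entries, so assume $t\le d$. Let $g\in\mathbb F$ have multiplicative order at least $4d^2$. Over the reals, $g=2$ will do.

For a vector $\mathbf x$ of length at most $2d^2$, let
$$\mathcal V_m(\mathbf x)=\Big(\sum_i x_ig^{ie}\Big)_{0\le e<2m}.$$
Prony's method, that is, Reed–Solomon syndrome decoding, recovers $\mathbf x$ from $\mathcal V_m(\mathbf x)$ in polynomial time whenever $\|\mathbf x\|_0\le m$. We apply $\mathcal V_m$ to a matrix by listing its entries.

Set $\xi_i=g^{-it}$ and $z_{j,l}=g^{jt+l}$. By the choice of $g$,
$$\text{the points }\ g^{-l}\xi_i\ \text{ and }\ z_{j,l}\quad(i,j\in[d],\ 0\le l<t)\ \text{ are all distinct.} \tag{3.2}$$
For $\mathbf v\in\mathbb F^b$ define
$$f_{\mathbf v}(z)=\sum_{i=1}^b\frac{v_i}{z-\xi_i},\qquad \mathbf H_j\mathbf v=\big(f_{\mathbf v}(z_{j,l})\big)_{0\le l<t}.$$
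If a segment $\mathbf v$ is the $j$-th column or the $j$-th row of its tile, its *checks* are the $t$ entries of $\mathbf H_j\mathbf v$. Let $\mathbf c_{b,l}(\mathbf M)$ list the $l$-th checks of all $2d^2/b$ segments of $\mathbf M$ at scale $b$.

Put $m_b=2b+116s$. Let $b_0\ge1$ be the least power of two with $b_0\ge\min\{d,d^2/s\}$, and let $\mathcal B$ be the set of powers of two in $(r,b_0]$. The operator is
$$\mathcal A_{r,s}(\mathbf M)=\Big(\big(\mathcal V_{4m_b}(\mathbf c_{b,l}(\mathbf M))\big)_{b\in\mathcal B,\ 0\le l<t},\ \ \mathcal V_{rm_r}(\mathbf M)\Big). \tag{3.3}$$

**Pruning.** Given a tile $\mathbf N$, repeatedly set aside $2r$ linearly independent rows, for as long as this is possible. Call the set of these rows $A$. Starting again from $\mathbf N$, obtain a set $B$ of columns in the same way. The matrix $\mathcal P_r(\mathbf N)$ is $\mathbf N$ with the block $A\times B$ replaced by zero.

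---

**Algorithm 1** Multiscale Recovery

**Input:** $\mathcal A_{r,s}(\mathbf M)$.

Set $\mathbf N=\mathbf 0$. For each $b\in\mathcal B$, in decreasing order:

1. Apply $\mathcal P_r$ to every $b\times b$ tile of $\mathbf N$, obtaining $\mathbf X$. Write $\mathbf R=\mathbf M-\mathbf X$.
2. For each $l$, compute $\mathcal V_{4m_b}(\mathbf c_{b,l}(\mathbf R))$ by linearity, and recover $\mathbf c_{b,l}(\mathbf R)$ by Prony's method.
3. Apply Algorithm 2 to the checks of every tile of $\mathbf R$, obtaining $\widehat{\mathbf R}$. Set $\mathbf N=\mathbf X+\widehat{\mathbf R}$.

Finally, recover $\mathbf M-\mathbf N$ from $\mathcal V_{rm_r}(\mathbf M-\mathbf N)$ and add it to $\mathbf N$.

**Output:** $\mathbf N$.

---

The tile decoder looks for a difference equation satisfied by most columns. A *difference operator of degree at most $D$* is a map
$$(Lf)(z)=\sum_{u=0}^{2\rho-1}P_u(z)f(g^uz),\qquad P_u\in\mathbb F[z],\quad \deg P_u\le D.$$
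It is called nonzero if some $P_u$ is nonzero.

---

**Algorithm 2** Tile Decoding

**Input:** the checks of all rows and columns of a $b\times b$ matrix $\mathbf R$. Write $\mathbf y_j=\mathbf H_j\mathbf R_{*,j}$.

1. Find a nonzero difference operator $L$ of least degree such that
$$\sum_uP_u(z_{j,l})\,y_{j,l+u}=0\qquad\text{for all }j\in[b],\ 0\le l\le t-2\rho. \tag{3.4}$$
2. Compute $K=\{\mathbf v\in\mathbb F^b:Lf_{\mathbf v}=0\}$. Form $\mathbf R_1$ by taking as its $j$-th column any $\mathbf v\in K$ with $\mathbf H_j\mathbf v=\mathbf y_j$, or zero if there is none.
3. Repeat steps 1 and 2 with rows in place of columns, obtaining $\mathbf R_2$.
4. By bipartite matching, find rows $A_0$ and columns $B_0$ that cover the support of $\mathbf R_1-\mathbf R_2$, with $|A_0|+|B_0|$ minimum.

**Output:** $\widehat{\mathbf R}$, equal to $\mathbf R_1$ on the rows in $A_0$ and to $\mathbf R_2$ on the other rows.

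---

## 4 Main Theory

**Definition 4.1** (Generic Model). For integers $r,s\ge1$, let $\mathcal M(r,s)$ be the set of $\mathbf M\in\mathbb F^{d\times d}$ such that $\delta_{r,b}(\mathbf M)\le2s$ for every power of two $b\le d$.

By (3.1), the model is closed under superposition:
$$\mathcal M(r,s)+\mathcal M(r',s')\subseteq\mathcal M(r+r',s+s').$$
No condition on the interaction between the summands is involved.

**Condition 4.2.** We are given an element $g\in\mathbb F$ of multiplicative order at least $4d^2$.

Such an element exists whenever $|\mathbb F|>4d^2$. For a smaller field we pass to an extension of degree $O(\log d)$. This preserves ranks and multiplies each measurement count below by $O(\log d)$.

### 4.1 Results for the Generic Model

**Theorem 4.3.** Under Condition 4.2, the operator $\mathcal A_{r,s}$ has
$$n=O\Big(rd+rs\log\Big(2+\frac{d^2}{rs}\Big)\Big)$$
measurements. For every $\mathbf M\in\mathcal M(r,s)$, Algorithm 1 returns $\mathbf M$ in deterministic polynomial time.

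This count cannot be improved, even with unlimited computation.

**Theorem 4.4** (Optimality). Let $r\le d$ and $rs\le d^2/2$. Over any field, every linear operator that is injective on $\mathcal M(r,s)$ has
$$n=\Omega\Big(rd+rs\log\Big(2+\frac{d^2}{rs}\Big)\Big).$$

**Remark 4.5.** Over a finite field the bit complexity is polynomial too. Reducing an integer matrix modulo a prime cannot increase $\delta_{r,b}$. Integer matrices can therefore be recovered without coefficient growth by working modulo a prime larger than both $4d^2$ and twice the largest absolute entry.

### 4.2 Results for Specific Models

**Robust Matrix Sensing.** We first return to (1.1).

**Corollary 4.6.** Under Condition 4.2, Algorithm 1 recovers every sum of a matrix of rank at most $r$ and an $s$-sparse matrix from the $O(rd+rs\log d)$ measurements $\mathcal A_{r,s}$.

**Remark 4.7.** At least $\max\{rd,s\}$ measurements are necessary. The corollary is therefore optimal up to a constant when $s\le d/\log d$, and up to logarithms when $r$ is polylogarithmic. Once $\mathbf M$ is known, any fully observed robust PCA method separates the two parts under its own assumptions.

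An explicit improvement of the product $rs$ would require progress on matrix rigidity. Suppose an explicit operator is injective on the matrices in (1.1), with $n<d^2$ and $n\le r^{1-\varepsilon}s$. Put $a=\lfloor\sqrt n\rfloor+1$. Linear algebra finds a nonzero kernel element supported on an $a\times a$ corner. More than $s\ge a^2/(4r^{1-\varepsilon})$ of its entries must change to bring its rank down to $r$. The classical explicit bound is $\Omega((a^2/r)\log(a/r))$ (Friedman, 1993; Shokrollahi et al., 1997). To our knowledge, no polynomial-time construction beats it by a power of $r$ when $r=a^{\Omega(1)}$.

**Piecewise Low-Rank Matrices.** The decoder does not need to know where the low-rank pieces lie.

**Corollary 4.8.** Suppose $[d]^2$ has an unknown partition into products of intervals whose heights and widths sum to at most $P$. Let $\mathbf X^*$ have rank at most $r$ on each block, and let $\|\mathbf S^*\|_0\le s$. Under Condition 4.2, $\mathbf X^*+\mathbf S^*$ is recovered from the $O(r(P+s)\log d)$ measurements $\mathcal A_{4r,\,2P+s}$.

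**Row and Column Sparse Corruption.** Following Zhang et al. (2017), let $\mathcal K(s,k)$ be the set of matrices with at most $s$ nonzero entries in total and at most $k=\beta d$ in each row and column.

**Theorem 4.9.** Under Condition 4.2, there is a random nonadaptive linear operator with
$$n=O\big((rd+s)\log d+r^2k^2\log^3d\big)$$
and a randomized polynomial-time decoder with the following property. For every fixed $\mathbf X^*$ of rank at most $r$ and every fixed $\mathbf S^*\in\mathcal K(s,k)$, the decoder returns $\mathbf X^*+\mathbf S^*$ with probability at least $3/4$.

Corollary 4.6, Theorem 4.9 and full observation together give $n=\widetilde O(\Psi)$ over every field, where
$$\Psi=rd+s+\min\{rs,\ r^2k^2,\ d^2\}.$$
The matching lower bound uses the low-noise LPN assumption; see Alekhnovich (2003) and Brakerski et al. (2019) for the binary case.

**Condition 4.10** (Low-Noise LPN). The field $\mathbb F$ is fixed and finite, and the following holds for all constants $\varepsilon\in(0,1)$ and $c>0$ and all $a\le r^c$. Let $\mathbf U\in\mathbb F^{a\times r}$ and $\mathbf v\in\mathbb F^r$ be uniform. Let the entries of $\mathbf e\in\mathbb F^a$ be independent, each uniform with probability $r^{\varepsilon-1}$ and zero otherwise. Then circuits of size polynomial in $r$ distinguish $(\mathbf U,\mathbf U\mathbf v+\mathbf e)$ from a uniform pair only with advantage $r^{-\omega(1)}$.

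**Theorem 4.11.** Assume Condition 4.10. Fix $\varepsilon\in(0,1)$, and let $r,k\in[d^\varepsilon,d]$ and $k\le s\le kd$. Consider any distribution over pairs consisting of a linear operator with $n$ measurements and a decoding circuit of size polynomial in $d$. If it has the recovery property of Theorem 4.9, then
$$n\ge\frac{\Psi}{48\,r^{2\varepsilon}}$$
for all sufficiently large $d$.

**Remark 4.12.** Over a finite field, a union bound shows that $O(rd+s\log d)$ random measurements are injective on all matrices in (1.1). The last term of $\Psi$ is thus a purely computational cost. For $s=\beta d^2$ and $r\le d^{1/3}$,
$$\Psi\asymp\begin{cases}rd+s,&\beta\le1/r^2,\\ (r\beta d)^2,&1/r^2\le\beta\le1/r,\\ d^2,&\beta\ge1/r.\end{cases}$$
For such evenly spread corruption, Zhang et al. (2017) require $\beta=O(1/(\alpha r\kappa)^2)$. Theorem 4.9 attains their measurement count for $\beta\le1/(r\log d)^2$, with no dependence on $\alpha$ or $\kappa$. Theorem 4.11 shows that, over finite fields and without further assumptions on $\mathbf X^*$, the exponent two cannot be lowered.

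Table 1: Measurement counts for low-rank plus sparse matrices.

| Method | Operator | Incoherence | Measurements |
|---|---|---|---|
| Zhang et al. (2017) | Gaussian | required | $O((rd+s)\log d)$ |
| Tanner and Vary (2020) | random | required | $O((rd+s)\log(d^2/s))$ |
| Rank-metric codes | explicit | none | $O((r+s)d)$ |
| Sum-rank codes on tiles | explicit | none | $O(rd+d\sqrt{rs})$ |
| Corollary 4.6 | explicit | none | $O(rd+rs\log d)$ |
| Theorem 4.9 | random | none | $O((rd+s)\log d+r^2k^2\log^3d)$ |

## 5 Conclusions

Every low-rank plus sparse matrix can be recovered efficiently from $\widetilde O(r(d+s))$ explicit measurements. Over finite fields, under LPN, the costs of the two structures multiply in the worst case, and $\Psi$ describes when they still add. Three questions remain open:

1. Can the explicit operator be made stable under measurement noise?
2. Can Theorem 4.9 be derandomized?
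3. Does a computational lower bound of order $\Psi$ hold for stable recovery over the reals?

## A Proof of the Main Theory

### A.1 Proof of Theorem 4.3

We use two lemmas, both proved in Appendix B. The first keeps the rank of the estimate from growing, and the second provides the contraction.

**Lemma A.1** (Pruning). Every tile $\mathbf N$ satisfies $\operatorname{rank}\mathcal P_r(\mathbf N)\le4r$ and $\pi(\mathbf N-\mathcal P_r(\mathbf N))\le2\delta_r(\mathbf N)$.

**Lemma A.2** (Contraction). For every $\mathbf R\in\mathbb F^{b\times b}$ with $b\le d$, Algorithm 2 runs in polynomial time and
$$\pi(\mathbf R-\widehat{\mathbf R})\le\tfrac1{12}\pi(\mathbf R)+14\,\delta_\rho(\mathbf R).$$

*Proof of Theorem 4.3.* We show by induction that, on arrival at scale $b$,
$$\pi_b(\mathbf M-\mathbf N)\le m_b. \tag{A.1}$$
At scale $b_0$ there are $2d^2/b_0$ segments in all. Either $b_0=d$ or $b_0\ge d^2/s$, so this number is at most $m_{b_0}$.

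Assume (A.1) for some $b\in\mathcal B$. By (3.1), $\delta_{r,b}(\mathbf N)\le2s+m_b$. Lemma A.1, summed over tiles, gives
$$\pi_b(\mathbf R)\le m_b+2(2s+m_b)=3m_b+4s\le4m_b.$$
A zero segment has zero checks. Hence every $\mathbf c_{b,l}(\mathbf R)$ is $4m_b$-sparse, and step 2 recovers it correctly.

Each tile of $\mathbf X$ has rank at most $4r$, so $\delta_{\rho,b}(\mathbf R)\le\delta_{r,b}(\mathbf M)\le2s$. By Lemma A.2, the new estimate satisfies
$$\pi_b(\mathbf M-\mathbf N)\le\frac{3m_b+4s}{12}+28s\le\frac{m_b}4+29s.$$
Therefore $\pi_{b/2}(\mathbf M-\mathbf N)\le m_b/2+58s=m_{b/2}$, which completes the induction.

After the loop, (A.1) holds at a scale $b\le r$. Thus $\|\mathbf M-\mathbf N\|_0\le bm_b\le rm_r$, and the final step returns $\mathbf M$.

The number of measurements is $\sum_{b\in\mathcal B}8tm_b+2rm_r$. Since $\sum_{b\in\mathcal B}b\le2d$ and $|\mathcal B|=O(\log(2+d^2/(rs)))$, this has the stated order. All steps take polynomial time. $\square$

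### A.2 Proof of Theorem 4.4

*Proof.* The number $n$ is at least the dimension of any linear subspace of $\mathcal M(r,s)$. The matrices supported on the first $r$ rows give $n\ge rd$.

Round $r$ and $s$ down to powers of two. This shrinks the model and changes the claimed bound by a constant factor. Put $\sigma=s/4$ and $c_{\max}=\min\{\sigma,d^2/s\}$. Call a power of two $c\in[r,c_{\max}]$ *admissible* if $w_c=\sqrt{\sigma c}$ is also a power of two. The number $J$ of admissible values is at least $\lfloor\frac12\log(2c_{\max}/r)\rfloor$.

For admissible $c$ we have $c\le w_c\le\min\{\sigma,d/2\}$. The squares $Q_c=(w_c,2w_c]^2$ are disjoint, and $Q_c$ consists of $\sigma/c$ tiles of side $c$. Allow arbitrary entries in the first $r$ rows of each of these tiles, for every admissible $c$, and put zeros elsewhere. This defines a subspace of dimension $Jr\sigma$.

Let $\mathbf M$ belong to this subspace, and fix a scale $b$. There are three contributions to $\delta_{r,b}(\mathbf M)$.

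- If $b\le c$, the tiles inside $Q_c$ have rank at most $r$ and contribute nothing.
- If $c<b\le w_c$, the tiles inside $Q_c$ contribute at most $2w_c^2/b=2\sigma c/b$. The sum over these $c$ is at most $2\sigma$.
- All squares with $w_c<b$ lie in the corner tile $[b]^2$, which meets no other $Q_c$. This tile contributes at most $\sum_c2w_c\le4\sigma$.

Thus $\delta_{r,b}(\mathbf M)\le6\sigma\le2s$, and so $n\ge Jrs/4$.

If $s\ge2d$, then $c_{\max}=d^2/s\ge2r$ and $J=\Omega(\log(d^2/(rs)))$. If $s\le d$, then $c_{\max}=s/4$ and
$$\log\frac{d^2}{rs}=\log\frac sr+2\log\frac ds=O\Big(J+\frac ds\Big).$$
In both cases the theorem follows from $n\ge\max\{rd,Jrs/4\}$. $\square$

## B Proofs of Technical Lemmas in Appendix A

### B.1 Proof of Lemma A.1

*Proof.* Let $E$ be a smallest set of rows whose deletion leaves rank at most $r$. Any $2r$ independent rows include at least $r$ rows of $E$, so $|A|\le2|E|$. The same argument applies to $B$. Hence $\pi(\mathbf N-\mathcal P_r(\mathbf N))\le|A|+|B|\le2\delta_r(\mathbf N)$.

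The rows of $\mathcal P_r(\mathbf N)$ outside $A$ have rank less than $2r$. Its rows in $A$ vanish on $B$, so they have the rank of $\mathbf N_{A,B^c}$, which is also less than $2r$. $\square$

### B.2 Proof of Lemma A.2

We need two facts about rational functions, proved in Appendix C.

**Lemma B.1.** Let $h_1,\dots,h_w\in\mathbb F(z)$ be linearly independent over $\mathbb F$. Suppose every nonzero element of their span has degree in $[e_1,e_2]$, where $e_2-e_1<4d^2$. Then $\det\big(h_m(g^lz)\big)_{0\le l<w,\ m\in[w]}$ is nonzero and has degree at most $we_2$.

**Lemma B.2.** Let $W\subseteq\mathbb F^b$ be a subspace of dimension at most $w\le2\rho$, supported on $a$ coordinates. Let $L$ be a difference operator of degree at most $D\le d^2$. Call $j\in[b]$ *deceptive* if some $\mathbf v\in W$ satisfies $Lf_{\mathbf v}\ne0$ and
$$(Lf_{\mathbf v})(z_{j,l})=0\qquad\text{for all }0\le l\le t-2\rho.$$
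Then at most $(wD+4\rho a)/(336\rho)$ indices are deceptive.

This bound depends on the size $a$ of the unknown support, and not on $b$. That is why one set of checks serves every residual.

*Proof of Lemma A.2.* Let $A$ be the set of nonzero rows of $\mathbf R$, and put $a=|A|$. Let $E$ be a smallest set of columns such that the other columns span a space $W$ of dimension at most $\rho$, and put $e=|E|$. The left side of (3.4) equals $(Lf_{\mathbf R_{*,j}})(z_{j,l})$.

*Step 1: the degree $D$ of $L$ is at most $2a+340e$.* Let $\Lambda(z)=\prod_{i\in A}(z-\xi_i)$ and $D'=a+340e$. Consider operators with $P_u(z)=B_u(z)\Lambda(g^uz)$ and $\deg B_u\le D'$. For $\mathbf v\in W$ we have $f_{\mathbf v}=p_{\mathbf v}/\Lambda$ with $\deg p_{\mathbf v}<a$. Such an operator maps $f_{\mathbf v}$ to
$$\sum_uB_u(z)p_{\mathbf v}(g^uz),$$
a polynomial of degree less than $D'+a$.

Annihilating $f_{\mathbf v}$ for all $\mathbf v\in W$ therefore imposes at most $\rho(D'+a)$ linear conditions. Imposing (3.4) for $j\in E$ adds at most $340\rho e$. The total is $2\rho D'$, while there are $2\rho(D'+1)$ unknown coefficients. A nonzero solution exists, and it satisfies (3.4) for every $j$. Hence $D\le D'+a=2a+340e$. In particular, $D\le342d\le d^2$.

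*Step 2: $K$ has dimension less than $2\rho$ and is supported on at most $D$ coordinates.* Suppose $\mathbf v_1,\dots,\mathbf v_{2\rho}\in K$ were independent. Then $(P_u)_u$ would be a nonzero left null vector of $\big(f_{\mathbf v_m}(g^uz)\big)_{u,m}$. This contradicts Lemma B.1, because $\mathbf v\mapsto f_{\mathbf v}$ is injective and each nonzero $f_{\mathbf v}$ has degree in $[-b,-1]$.

Next, fix $u$ with $P_u\ne0$, and suppose $\mathbf v\in K$ has $v_i\ne0$. By (3.2), the only term of $Lf_{\mathbf v}$ that can have a pole at $g^{-u}\xi_i$ is $P_u(z)v_i/(g^uz-\xi_i)$. Since $Lf_{\mathbf v}=0$, we get $P_u(g^{-u}\xi_i)=0$. This holds for at most $D$ indices $i$.

*Step 3: $\mathbf R_1$ has at most $a/24+7e$ wrong columns.* Column $j$ can be wrong only in the following cases.

- The index $j$ lies in $E$. There are $e$ such indices.
- The column $\mathbf R_{*,j}$ lies in $W\setminus K$. By (3.4), $j$ is then deceptive for $W$ and $L$. There are at most $(D+4a)/336$ such indices.
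- The map $\mathbf H_j$ is not injective on $K$. Then $j$ is deceptive for $K$ and the identity operator. By Step 2 there are at most $4D/336$ such indices.

The total is at most
$$e+\frac{5D+4a}{336}\le e+\frac{14a+1700e}{336}\le\frac a{24}+7e.$$

*Step 4: merging.* Let $B'$ be the set of wrong columns of $\mathbf R_1$, and $A'$ the set of wrong rows of $\mathbf R_2$. Step 3 and its transpose give
$$|A'|+|B'|\le\tfrac1{24}\pi(\mathbf R)+7\delta_\rho(\mathbf R).$$
These rows and columns cover the support of $\mathbf R_1-\mathbf R_2$, so $|A_0|+|B_0|\le|A'|+|B'|$.

Suppose $\widehat R_{ij}\ne R_{ij}$. If $i\in A_0$, then $j\in B'$. If $i\notin A_0$, then $i\in A'$. In that case either $j\in B_0$, or $\mathbf R_1$ has the same wrong entry and $j\in B'$. All errors therefore lie in $(A_0\cup A')\times(B_0\cup B')$, which gives $\pi(\mathbf R-\widehat{\mathbf R})\le2(|A'|+|B'|)$.

Apart from one bipartite matching, Algorithm 2 only solves polynomially many linear systems of polynomial size. $\square$

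## C Proofs of Auxiliary Lemmas in Appendix B

### C.1 Proof of Lemma B.1

*Proof.* A change of basis multiplies the determinant by a nonzero constant. By cancelling leading terms, we may assume that the expansions at infinity are $h_m=\gamma_mz^{n_m}+(\text{lower powers})$, with $\gamma_m\ne0$ and distinct $n_m\in[e_1,e_2]$. The determinant then has degree at most $\sum_mn_m$, and the coefficient of that power is
$$\Big(\prod_m\gamma_m\Big)\det\big(g^{ln_m}\big)_{l,m}.$$
The elements $g^{n_m}$ are distinct, so this Vandermonde determinant is nonzero. $\square$

### C.2 Proof of Lemma B.2

*Proof.* Let $A$ be the support of $W$. Choose $\mathbf v_1,\dots,\mathbf v_{w'}\in W$ such that the functions $h_m=Lf_{\mathbf v_m}$ form a basis of $\{Lf_{\mathbf v}:\mathbf v\in W\}$. If $w'=0$, no index is deceptive, so assume $1\le w'\le w$.

Each nonzero function in this space has at most $2\rho a$ finite poles, all simple. Its degree thus lies in $[-2\rho a,D]$. By Lemma B.1,
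$$\Delta(z)=\det\big(h_m(g^lz)\big)_{0\le l<w',\ m\in[w']}$$
is nonzero and has degree at most $wD$.

The finite poles of the entries lie among the $4\rho a$ points $g^{-u}\xi_i$ with $i\in A$ and $0\le u<4\rho$. We claim that every finite pole of $\Delta$ is simple. Fix $i\in A$. An invertible recombination of the $\mathbf v_m$ only rescales $\Delta$, so we may assume that $\mathbf v_2,\dots,\mathbf v_{w'}$ have $i$-th coordinate zero. By (3.2), only the first column can then have a pole at $g^{-u}\xi_i$, and that pole is simple. This proves the claim. Consequently $\Delta$ has at most $wD+4\rho a$ zeros.

If $j$ is deceptive, a nonzero combination of the $h_m$ vanishes at $z_{j,0},\dots,z_{j,t-2\rho}$. Its coefficients form a null vector of the matrix defining $\Delta(z_{j,l})$ for every $0\le l<t-4\rho$. By (3.2), these points are distinct and are not poles of any entry. Each deceptive index therefore accounts for $t-4\rho=336\rho$ zeros of $\Delta$. $\square$

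## D Proofs for Specific Models

### D.1 Proofs of Corollaries 4.6 and 4.8

*Proof.* Every tile of a rank-$r$ matrix has rank at most $r$. By (3.1), the matrices in (1.1) belong to $\mathcal M(r,s)$. This proves Corollary 4.6.

For Corollary 4.8, fix a scale $b$, and call a block *large* if both its sides are at least $b$. A large block that meets a tile contains a corner of that tile. The large blocks therefore contribute rank at most $4r$ to each tile.

Any other block has, after transposing if necessary, size $a\times c$ with $a<b$. It meets at most $a(c/b+2)$ row segments and $2c$ column segments, so at most $3(a+c)$ segments in all. Hence $\delta_{4r,b}(\mathbf X^*+\mathbf S^*)\le3P+2s$. Theorem 4.3 and the inequality $P\ge d$ finish the proof. $\square$

### D.2 Proof of Theorem 4.9

Write $\mathbf M=\mathbf X^*+\mathbf S^*$ and $\lambda=\log d+10$. We first learn the low-rank part outside a few rows and columns.

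**Lemma D.1.** There is an absolute constant $C\ge1$ with the following property. From $O(rd\log d)$ random nonadaptive measurements one can compute a matrix $\widehat{\mathbf X}$ in polynomial time. With probability at least $0.85$, the support of $\mathbf X^*-\widehat{\mathbf X}$ is covered by at most $\nu=\lceil Crk\lambda\rceil$ rows together with at most $\nu$ columns.

*Proof of Theorem 4.9.* The operator has three independent parts. The first is that of Lemma D.1. Condition on its success, and let $\Gamma$ be the set of entries in the covering rows and columns. Outside $\Gamma$ we have $\mathbf M-\widehat{\mathbf X}=\mathbf S^*$.

For the second part, hash the rows into $q=20\nu$ buckets, independently and uniformly, and do the same for the columns. Each of the $q^2$ pairs of buckets defines a submatrix, which we call a cell. Measure each cell with $\mathcal V_\tau$, where $\tau=\lceil10s/q^2\rceil+11$. The decoder subtracts the measurements of $\widehat{\mathbf X}$ and runs Prony's method on each cell, returning zero if that method fails.

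Fix $(i,j)\notin\Gamma$. Its cell meets $\Gamma$ with probability at most $2\nu/q=1/10$. The expected number of other nonzero entries of $\mathbf S^*$ in its cell is at most
$$s/q^2+2k/q\le s/q^2+1.$$
By Markov's inequality, that number exceeds $\tau-1$ with probability at most $1/10$. The decoded value at $(i,j)$ is thus $S^*_{ij}$ with probability at least $4/5$.

Repeat this $O(\log d)$ times and take a most frequent value at each entry. With probability at least $0.99$, the result $\widehat{\mathbf S}$ equals $\mathbf S^*$ everywhere outside $\Gamma$. The cost is $O((s+\nu^2)\log d)$ measurements.

By maximum flow, find a largest set $F\subseteq\operatorname{supp}\widehat{\mathbf S}$ with at most $k$ entries in each row and column. Let $\widetilde{\mathbf S}$ be the restriction of $\widehat{\mathbf S}$ to $F$. The set $G=\operatorname{supp}(\mathbf S^*)\setminus\Gamma$ is feasible, so $|F|\ge|G|$. Moreover, $F\setminus\Gamma\subseteq G$ and $|F\cap\Gamma|\le2\nu k$. It follows that $|G\setminus F|\le2\nu k$. Each of $\mathbf S^*$ and $\widetilde{\mathbf S}$ has at most $2\nu k$ nonzero entries in $\Gamma$, so
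$$\|\mathbf S^*-\widetilde{\mathbf S}\|_0\le6\nu k.$$

The third part of the operator is $\mathcal A_{r,6\nu k}$, which has $O(rd+r\nu k\log d)$ measurements. By linearity and Corollary 4.6, it recovers $\mathbf M-\widetilde{\mathbf S}=\mathbf X^*+(\mathbf S^*-\widetilde{\mathbf S})$, and hence $\mathbf M$. The three counts add up to the stated bound, and the failure probability is at most $0.16$. $\square$

*Proof of Lemma D.1.* Choose a set $I$ of rows and a set $J$ of columns, including each index independently with probability $1/k$. Apply $\mathcal A_{r,40d}$ to $\mathbf M$ with the rows outside $I$ zeroed, and again to $\mathbf M$ with the columns outside $J$ zeroed. This takes $O(rd\log d)$ measurements.

*Step 1: properties of the sample.* We use three events.

(i) Each of the two sampled parts of $\mathbf S^*$ has at most $40d$ nonzero entries. Since $\|\mathbf S^*\|_0\le kd$, this fails with probability at most $1/20$. On this event, Corollary 4.6 recovers $\mathbf M_{I,*}$ and $\mathbf M_{*,J}$.

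(ii) Each row of $\mathbf S^*$ has at most $\lambda$ nonzero entries in $J$, and each column has at most $\lambda$ in $I$. These counts are binomial with mean at most one. The failure probability is at most $2d/\lambda!\le0.01$.

(iii) For every subspace $V$ spanned by rows of $\mathbf X^*$, the set $I_V=\{i:\mathbf X^*_{i,*}\notin V\}$ satisfies
$$|I_V|\le k\max\{2|I_V\cap I|,\ 16r\lambda\},$$
and the same holds for columns. For one $V$, the Chernoff bound gives failure probability at most $e^{-2r\lambda}$. There are at most $(d+1)^r\le e^{r\lambda}$ subspaces on each side, so (iii) fails with probability less than $0.01$.

Fix $I$ and $J$ for which all three events hold.

*Step 2: the pivoting procedure.* Put $T=40r$ and $h=12T\lambda$. Start from $\widehat{\mathbf X}=\mathbf 0$, and write $\mathbf R=\mathbf M-\widehat{\mathbf X}$. Perform the following round at most $T$ times.

Begin the round with no marks. Repeatedly choose an unused row of $\mathbf R_{I,J}$ having at least $12\lambda$ nonzero entries in columns that are not full, and mark $12\lambda$ of those entries. A column is *full* once it has $12\lambda$ marks. If no such row is available before $h$ rows have been used, stop and return $\widehat{\mathbf X}$. Otherwise, once $h$ rows have been used, choose a marked entry $(i,j)$ uniformly as a pivot and update
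$$\widehat{\mathbf X}\leftarrow\widehat{\mathbf X}+\mathbf R_{*,j}\mathbf R_{i,*}/R_{ij}.$$
The vectors in this update are known, because $i\in I$ and $j\in J$.

*Step 3: the procedure stops.* Call a row *tainted* if $\mathbf S^*$ is nonzero where that row meets some pivot column. Define tainted columns symmetrically. There are at most $Tk$ tainted rows, of which at most $T\lambda$ lie in $I$. The same bounds hold for columns.

Put $\mathbf Z=\mathbf X^*-\widehat{\mathbf X}$, so that $\mathbf R=\mathbf Z+\mathbf S^*$. Let $\Phi$ be the rank of $\mathbf Z$ on the untainted rows and columns. Initially $\Phi\le r$, and any pivot increases $\Phi$ by at most one.

Suppose that row $i$ and column $j$ are untainted and $S^*_{ij}=0$. On the rows and columns that remain untainted, the update is the elimination step
$$\mathbf Z\leftarrow\mathbf Z-\mathbf Z_{*,j}\mathbf Z_{i,*}/Z_{ij}.$$
In this case $\Phi$ decreases by at least one.

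Each row and each column carries at most a fraction $1/h$ of the marks. The pivot therefore lies in a tainted row with probability at most $T\lambda/h=1/12$, and likewise in a tainted column. By (ii), it lies in the support of $\mathbf S^*$ with probability at most $1/12$. Each pivot thus decreases $\Phi$ by at least $1/2$ in conditional expectation. Since $\Phi\ge0$, the expected number of pivots is at most $2r$. With probability at least $19/20$, the procedure stops before making $T$ pivots.

*Step 4: the error on the sample.* When the procedure stops, fewer than $h$ rows are used and fewer than $h$ columns are full. Consider $\mathbf Z$ on the unused rows of $I$ and the non-full columns of $J$. Each row of this submatrix has fewer than $13\lambda$ nonzero entries, and its rank is at most $r+T$. By taking a row basis, we see that it has at most $13\lambda(r+T)$ nonzero columns.

Discard these columns, together with all used rows, full columns, and tainted rows and columns. We obtain untainted sets $I'\subseteq I$ and $J'\subseteq J$ such that
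$$\mathbf Z_{I',J'}=\mathbf 0,\qquad |I\setminus I'|+|J\setminus J'|=O(r\lambda).$$

*Step 5: the error on the whole matrix.* Let $A$ and $B$ be the sets of pivot rows and pivot columns. By induction on the updates, $\widehat{\mathbf X}=\mathbf M_{*,B}\,\mathbf G\,\mathbf M_{A,*}$ for some matrix $\mathbf G$. On the untainted rows and columns, $\mathbf Z$ therefore agrees with
$$\widetilde{\mathbf Z}=\mathbf X^*-\mathbf X^*_{*,B}\,\mathbf G\,\mathbf X^*_{A,*}.$$
Every linear relation among the rows of $\mathbf X^*$ also holds among the rows of $\widetilde{\mathbf Z}$, and the same is true for columns. Since $\widetilde{\mathbf Z}_{I',J'}=\mathbf 0$, we have $\widetilde Z_{ij}=0$ whenever $\mathbf X^*_{i,*}$ lies in the row span $V$ of $\mathbf X^*_{I',*}$ and $\mathbf X^*_{*,j}$ lies in the column span of $\mathbf X^*_{*,J'}$.

Now $I_V\cap I\subseteq I\setminus I'$, so (iii) gives $|I_V|=O(rk\lambda)$. The same bound holds for columns. Adding the tainted rows and columns gives the required cover. The total failure probability is at most $0.12$. $\square$

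### D.3 Proof of Theorem 4.11

*Proof.* A fixed operator and decoder have at most $|\mathbb F|^n$ possible outputs. They therefore recover a uniform element of a subspace of dimension greater than $n$ with probability at most $1/2$.

The signal class contains a subspace of dimension $rd$. Since $s\le kd$, there is a set of $s$ positions with at most $k$ in each row and column, so the class also contains a subspace of dimension $s$. Hence $n\ge\max\{rd,s\}$.

Now put $\eta=r^{\varepsilon-1}$ and
$$a=\Big\lfloor\min\Big\{d,\ \sqrt{\tfrac{s}{2\eta}},\ \tfrac{k}{2\eta}\Big\}\Big\rfloor.$$
Let $\mathbf M$ equal $\mathbf U\mathbf V^\top+\mathbf E$ on the top left $a\times a$ corner and zero elsewhere. Here $\mathbf U,\mathbf V\in\mathbb F^{a\times r}$ are uniform. The entries of $\mathbf E$ are independent, each uniform with probability $\eta$ and zero otherwise.

The expected weight of each row and column of $\mathbf E$ is at most $k/2$, and its expected total weight is at most $s/2$. By the Chernoff bound, $\mathbf E\notin\mathcal K(s,k)$ with probability at most $2de^{-k/6}+e^{-s/6}=o(1)$. By averaging, some fixed operator and circuit recover $\mathbf M$ with probability at least $3/4-o(1)$.

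Suppose $n<a^2$. The same pair recovers a uniform $a\times a$ corner with probability at most $1/2$. Encoding, decoding and comparing with the input is then a polynomial-size test that distinguishes the two distributions with advantage at least $1/5$.

Replace the columns of $\mathbf U\mathbf V^\top+\mathbf E$ by uniform columns, one at a time. The test distinguishes some two consecutive hybrids with advantage at least $1/(5a)$. Given an LPN challenge $(\mathbf U,\mathbf y)$, place $\mathbf y$ in the column where these hybrids differ, and sample the other columns using $\mathbf U$. Because $a\le d\le r^{1/\varepsilon}$, this contradicts Condition 4.10 if it happens for infinitely many $d$.

For all large $d$ we conclude that
$$n\ge a^2\ge\frac{\min\{d^2,\ rs,\ r^2k^2\}}{16\,r^{2\varepsilon}}.$$
Together with $n\ge\max\{rd,s\}$, this gives $n\ge\Psi/(48r^{2\varepsilon})$. $\square$
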